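\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}

\title{Optimal Depth of Invertible Residual Flows:\\ A Perturbed Optimal Transport Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, how many contractive residual blocks a normalizing flow needs. Every density on $\R^n$ that is bounded by $R^n$ and has total variance at most $nR^2$ is approximated to Kullback--Leibler error $\varepsilon$ with $O(\log(nR/\varepsilon))$ blocks. This order is optimal in all three parameters. The density may be arbitrarily rough, and no dimensions are added. The proof rests on a regularization phenomenon for optimal transport. Gradients of convex functions can need Lipschitz constants exponential in $n$ to fit such a target. After a random multiscale deformation of the target that is small in $C^1$, a gradient map with polynomial bi-Lipschitz constant always suffices. We deduce two-sided depth bounds for every individual density. We also show that the law of any $K$-bi-Lipschitz flow is matched with $O(\log(nK/\varepsilon))$ blocks, and that the time-integrated Lipschitz constant of the diffusion probability flow can be exponentially larger than necessary.
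\end{abstract}

\section{Introduction}
A normalizing flow describes a distribution by an invertible map to a Gaussian. In an invertible residual network (iResNet) \cite{Behrmann}, this map is a composition of blocks $\Id+f$ with $f$ a contraction. The number of blocks controls both the stability of the model and the number of fixed-point problems that must be solved to draw a sample. Its continuous-time counterpart is the time integral of the Lipschitz constant of a velocity field.

Iske and Sch\"onlieb \cite{IS} use the probability flow ODE of a variance-preserving (VP) diffusion to show that bi-Lipschitz flows approximate every density in $L^1$. Their Lipschitz bounds are exponential in the integrated Lipschitz constant of the score. They depend on a preliminary smoothing of the target, so they are not uniform over rough densities. Their paper closes by asking when an end-to-end flow can distill the VP transport, what concrete architectures such as iResNets can achieve, and how the error depends on the Lipschitz bounds.

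Two obstructions are elementary. A map with Lipschitz constant $K$ multiplies volumes by at most $K^n$ and distances by at most $K$. Tall or widely spread densities therefore need a logarithmic number of blocks. It is not obvious that this is close to the truth. A density concentrated on a slab of width $e^{-n}$ passes both tests with $K=O(1)$, but stretching the slab in its normal direction takes of order $n$ blocks. A general density can have such features in all directions and on arbitrarily many scales.

\textbf{Contribution:} We prove that logarithmic depth is always enough, and that it is necessary. Our flow consists of a small deformation followed by the gradient of a convex function. The deformation wrinkles the target at the scales where its density increases. This allows the gradient map to share the required change of volume among many directions. The results concern existence: the widths of the blocks are unrestricted, and the absolute constants are large.

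\textbf{Organization:} Section~\ref{sec:setting} gives the setting and the earlier work. Section~\ref{sec:main} states the main results. Section~\ref{sec:connection} treats networks and distillation, and Section~\ref{sec:example} compares three transport constructions on one target. The proofs are in the appendices.

\section{Motivation, Setting and Contributions}\label{sec:setting}
Let $p_H$ be the target density and $p_Z$ the standard Gaussian density on $\R^n$. A bijection $\varphi$ of $\R^n$ is \emph{$K$-bi-Lipschitz} if $\Lip(\varphi)\le K$ and $\Lip(\varphi^{-1})\le K$. Its Gaussian pullback is
\[
q_\varphi:=(\varphi^{-1})_\#p_Z=(p_Z\circ\varphi)\,|\det\nabla\varphi| .
\]

\subsection{Invertible Residual Flows}
Let $L\in(0,\frac12]$. An \emph{$L$-residual flow of depth $k$} is a composition
\[
\varphi=(\Id+f_k)\circ\dots\circ(\Id+f_1),\qquad \Lip(f_i)\le L .
\]
No other layers are allowed. In particular, there are no unconstrained scalings. Such a flow is $(1-L)^{-k}$-bi-Lipschitz.

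\subsection{The Target Classes}
For $R\ge2$ let
\[
\cP(n,R):=\big\{p\text{ a density on }\R^n:\ p\le R^n,\ \ \E_p\|X-\E_pX\|^2\le nR^2\big\}.
\]
These classes encode the two obstructions above. If $\varphi$ is $K$-bi-Lipschitz with $K\ge 2$, then $q_\varphi\le K^n$ and $\E\|\varphi^{-1}(Z)-\varphi^{-1}(0)\|^2\le nK^2$ for $Z\sim p_Z$. Thus
\begin{equation}\label{eq:nec}
q_\varphi\in\cP(n,K).
\end{equation}
Members of $\cP(n,R)$ may be discontinuous, may vanish, and may be concentrated on sets of exponentially small volume.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_r$ for the $L^r$ norm, $|E|$ for Lebesgue measure and $\preceq$ for the L\"owner order. Densities are identified with their measures. The letters $c,C$ denote positive absolute constants. In particular, they never depend on $n$.

\subsection{Related Literature}
\textbf{Prescribed Jacobians and Lipschitz Transport.} H\"older continuous positive densities are Jacobians of diffeomorphisms \cite{DM}. Merely continuous ones need not be Jacobians of bi-Lipschitz maps \cite{BK,McMullen}, so some approximation error is unavoidable. Fischer and Kneuss \cite{FK} solve the corresponding Jacobian inequality for bounded data in the plane. Lipschitz estimates for exact transports from the Gaussian rely on structural assumptions, such as strong log-concavity \cite{Caffarelli} or a log-Lipschitz perturbation \cite{Gwozdz}.

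\textbf{End-to-end Normalizing Flows.} Lower bounds from volume and from separated modes appear in \cite{Verine,Salmona}, and our lower bounds use the same arguments. Convex potential flows are qualitatively universal \cite{Huang}. Koehler et al.\ \cite{Koehler} draw attention to the poor conditioning of universal constructions. Lee et al.\ \cite{Lee} obtain well-conditioned coupling flows for log-concave targets, with added dimensions and in Wasserstein distance. The closest depth bound is that of Kong and Chaudhuri \cite{Kong}. Under additional conditions, they reach error $\varepsilon$ in maximum mean discrepancy with $O(\log(1/\varepsilon))$ residual blocks. That metric does not control densities.

\textbf{Factorization of Maps.} Smooth bi-Lipschitz maps are compositions of near-identity maps, with bounds that depend on their smoothness \cite{BEL}. General bi-Lipschitz maps factor outside a set of small measure, with a number of factors that depends on the dimension, the distortion and that measure \cite{DRS}. We match only the induced law, and obtain a logarithmic bound in each of these parameters.

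\textbf{Methods.} We use the Calder\'on--Zygmund stopping time and the John--Nirenberg argument \cite{Stein}. The averaging over directions follows the Fourier proof of Marstrand's projection theorem \cite{Mattila}. Gaining volume by wrinkling at separated scales is in the spirit of Nash \cite{Nash}. Lemma~\ref{lem:transport} is built on proximal maps, which also appear in G\'asp\'ar's solution of Laczkovich's problem \cite{Gaspar}.

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{Regularization of optimal transport.} A small deformation followed by one polynomially conditioned gradient map fits every target in $\cP(n,R)$ (Theorem~\ref{thm:two}).
\item \textbf{Optimal depth.} The worst-case depth over $\cP(n,R)$ has exact order $L^{-1}\log(nR/\varepsilon)$ (Theorem~\ref{thm:depth}).
\item \textbf{Arbitrary densities.} Height and spread govern the depth of each individual target (Corollary~\ref{cor:instance}).
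\item \textbf{Distillation and diffusion.} Every bi-Lipschitz flow can be replaced in law by an iResNet of logarithmic depth (Corollary~\ref{cor:distill}). Neither the VP flow nor a gradient map alone achieves our bounds (Lemma~\ref{lem:example} and Table~\ref{tab}).
\end{itemize}

\begin{table}[t]\centering\small
\begin{tabular}{lll}\toprule
Transport & Quantity & Bound\\\midrule
Gradient of a convex function & $\log\Lip(\varphi)$ & at least $n-\log 3$\\
VP probability flow & $\int_0^1\Lip(v_t)\dd t$ & at least $n/30-1/2$\\
Deformation, then gradient map & both quantities, and the depth & at most $C\log(2n)$\\\bottomrule
\end{tabular}
\caption{Three constructions on the Gaussian target of Section~\ref{sec:example}, at $L^1$ accuracy $\frac12$ and with $L=\frac12$. Here $v_t$ is the velocity field.}\label{tab}
\end{table}

\section{Main Results}\label{sec:main}
Throughout, $n\ge1$, $R\ge2$ and $\varepsilon,L\in(0,\frac12]$. The proofs are in Appendix~\ref{app:main}.

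\begin{theorem}\label{thm:two}
Let $p_H\in\cP(n,R)$ and $K:=(nR/\varepsilon)^C$. There are $u\in C_c^\infty(\R^n;\R^n)$ and $\Psi\in C^\infty(\R^n)$ with
\[
\|u\|_\infty+\Lip(u)\le\varepsilon,\qquad K^{-1}I\preceq\nabla^2\Psi\preceq KI,
\]
such that $\varphi:=\nabla\Psi\circ(\Id+u)$ satisfies $\KL{p_H}{q_\varphi}\le\varepsilon$.
\end{theorem}

A bound on the bi-Lipschitz constant does not by itself provide a short factorization. The convexity of $\Psi$ does, by linear interpolation with the identity.

\begin{theorem}\label{thm:depth}\leavevmode
\begin{itemize}
\item[I] For every $p_H\in\cP(n,R)$ there is a smooth $L$-residual flow $\varphi$ of depth at most $CL^{-1}\log(nR/\varepsilon)$ with $\KL{p_H}{q_\varphi}\le\varepsilon$. It is also the time-one map of a velocity field with $\int_0^1\Lip(v_t)\dd t\le C\log(nR/\varepsilon)$.
\item[II] There is $p_H\in\cP(n,R)$ for which every $L$-residual flow with $\|p_H-q_\varphi\|_1\le\varepsilon$ has depth at least $cL^{-1}\log(nR/\varepsilon)$.
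\end{itemize}
\end{theorem}

By Pinsker's inequality, the optimal depth has the same order for $L^1$ error and for KL error when $\varepsilon\le\frac18$.

Theorem~\ref{thm:two} follows from two statements about the class
\[
\cC_\delta:=\big\{\psi\in C^1(\R^n)\text{ convex}:\ \Lip(\nabla\psi)\le1,\ \|\nabla\psi\|_\infty\le\delta\big\}.
\]
The first constructs an optimal transport with a cap on its Lipschitz constant, and identifies the mass that the cap loses.

\begin{lemma}\label{lem:transport}
Let $\rho$ be a density supported in $[-1,2]^n$, let $r\ge1$ and $\delta\in(0,1]$, and let $\nu$ be $p_Z$ conditioned on the ball of radius $r$ about $0$. There are $\psi\in\cC_\delta$ and a Borel set $G$ such that $T:=(r/\delta)\nabla\psi$ satisfies
\[
T_\#(\rho\one_G)\le\nu\qquad\text{and}\qquad\rho(G^c)\le\int\rho\,\Delta\psi .
\]
\end{lemma}

The last integral can be large, for example when $\rho$ is concentrated near a hyperplane along which $\psi$ has a rounded crease. The second statement is the main step. One small deformation makes the integral small for all $\psi\in\cC_\delta$ at once.

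\begin{theorem}\label{thm:wrinkle}
Let $D\ge2$, and let $f\le D^n$ be a density on $[0,1]^n$ that is constant on the cubes of some dyadic grid. There are $\delta\in[(nD/\varepsilon)^{-C},1]$ and a smooth diffeomorphism $W$ of $\R^n$, equal to $\Id$ outside $[-1,2]^n$, such that
\[
\|W-\Id\|_\infty+\Lip(W-\Id)\le\varepsilon\qquad\text{and}\qquad\sup_{\psi\in\cC_\delta}\int (W_\#f)\,\Delta\psi\le\varepsilon .
\]
\end{theorem}

The mesh of the grid does not enter the bounds. The mechanism is as follows. A volume argument shows that, near most points and at every scale, $\psi$ is almost affine along a subspace of half the dimension. Hence $\Delta\psi$ cannot distinguish the target from its average along that subspace. The deformation puts the target in general position with respect to every such subspace, and the averaging then removes its concentration. Fresh randomness is needed only when the local density doubles. On average this happens $O(n\log D)$ times.

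For an arbitrary density $p_H$, let $k(p_H,\varepsilon)\ge1$ be the least depth of a $\frac12$-residual flow with $\|p_H-q_\varphi\|_1<\varepsilon$, and put
\[
R(p_H,\varepsilon):=\inf\big\{R\ge2:\ \|p_H-p\|_1<\varepsilon\text{ for some }p\in\cP(n,R)\big\}.
\]
Truncation shows that this number is finite.

\begin{corollary}\label{cor:instance}
For every density $p_H$ on $\R^n$ and all $\varepsilon,\varepsilon'\in(0,\frac12]$,
\[
\log_2R(p_H,\varepsilon)\le k(p_H,\varepsilon)\qquad\text{and}\qquad k(p_H,\varepsilon+\varepsilon')\le C\log R(p_H,\varepsilon)+C\log\frac n{\varepsilon'} .
\]
\end{corollary}

The smoothness of the target, its number of modes and the topology of its support do not appear in these bounds.

\section{Connection to Networks and Distillation}\label{sec:connection}
In \cite{IS}, a student flow inherits the accuracy of a VP teacher provided that it matches the teacher well. By \eqref{eq:nec}, a shallow student that matches the teacher in law always exists. Its blocks can be taken to be finite networks. The proof is in Appendix~\ref{app:rest}.

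\begin{corollary}\label{cor:distill}
The depth and KL bounds of Theorem~\ref{thm:depth}, I, also hold with finite ReLU networks $f_i$ in place of smooth maps. In particular, for every $K$-bi-Lipschitz map $\varphi_0$ with $K\ge2$, there is an $L$-residual flow $\varphi$ with at most $CL^{-1}\log(nK/\varepsilon)$ ReLU blocks and $\KL{q_{\varphi_0}}{q_\varphi}\le\varepsilon$.
\end{corollary}

Here $\Lip(f_i)\le L$ refers to the function computed by the network. We do not claim that a product of layerwise spectral norms certifies this bound.

\section{An Illustrative Example}\label{sec:example}
Let $p_H=\mathcal N(0,\mathrm{diag}(e^{-2n},1,\dots,1))$. This density lies in $\cP(n,e)$. By Theorem~\ref{thm:depth}, $O(\log(n/\varepsilon))$ blocks suffice. The two standard constructions do much worse, even when they are allowed a constant error.

\begin{lemma}\label{lem:example}\leavevmode
\begin{itemize}
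\item[(i)] If a bi-Lipschitz map $\varphi$ is the gradient of a convex function and $\|p_H-q_\varphi\|_1\le\frac12$, then $\Lip(\varphi)\ge e^n/3$.
\item[(ii)] Let $p$ be any density with $\|p_H-p\|_1\le\frac12$. Let $s_t$ be the score at time $t$ of the VP process $\mathrm dX_t=-\frac12X_t\dd t+\mathrm dB_t$ with $X_0\sim p$. Then $\int_0^1\Lip(s_t)\dd t\ge n/15$.
\end{itemize}
\end{lemma}

Part (i) shows that the deformation cannot be omitted from Theorem~\ref{thm:two}. Part (ii) gives the entry of Table~\ref{tab} for the VP velocity $v_t(x)=-\frac12(x+s_t(x))$.

\section{Conclusion}
The depth that an invertible residual flow needs is governed by the height and the spread of the target, and it is only logarithmic in the dimension. It is attained by a capped optimal transport after a small deformation of the data.

Several questions remain. We have made no attempt to optimize the constants. The term $\log n$ is necessary over $\cP(n,R)$, but we do not know for which individual targets it can be removed. It would also be useful to identify classes of targets for which logarithmic depth is compatible with small width and efficient training.

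\appendix
\numberwithin{equation}{section}

\section{Proofs of Section~\ref{sec:main}}\label{app:main}
The proofs of Lemma~\ref{lem:transport} and Theorem~\ref{thm:wrinkle} do not use the other results of Section~\ref{sec:main}. The classical facts (F1)--(F6) are stated in Appendix~\ref{app:aux}.

\subsection{Proof of Theorem~\ref{thm:two}}
\emph{Step 1: Reduction to a cube.} Let $\varepsilon_1=(\varepsilon/nR)^{C_1}$, with $C_1$ a large absolute constant. Let $\bar x$ be the mean of $p_H$, and put
\[
a=2R\sqrt{n/\varepsilon_1},\qquad H(x)=(x-\bar x)/a+(\tfrac12,\dots,\tfrac12).
\]
By Chebyshev's inequality, $H_\#p_H$ gives mass at least $1-\varepsilon_1$ to $[0,1]^n$. Condition it on this cube and average it over a fine dyadic grid. We obtain a density $f\le(2aR)^n$ with $\|H_\#p_H-f\|_1\le3\varepsilon_1$.

Apply Theorem~\ref{thm:wrinkle} with accuracy $\varepsilon_1/a$ to get $W$ and $\delta\ge(nR/\varepsilon_1)^{-C}$. Put $\rho=W_\#f$ and $r=\sqrt n+\sqrt{2\log(1/\varepsilon_1)}$. The ball of radius $r$ has Gaussian measure at least $1-\varepsilon_1$. Lemma~\ref{lem:transport} gives $T$ and $G$ with $\rho(G^c)\le\varepsilon_1$.

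\emph{Step 2: Strong convexity and smoothing.} Let $\tau=\varepsilon_1/(r\sqrt n)$ and $T_1=T+\tau\Id$. Since $T$ is monotone, $T_1$ is a bi-Lipschitz bijection and $J=T\circ T_1^{-1}$ is $1$-Lipschitz. For $w\in T_1([-1,2]^n)$ we have $\|J(w)\|\le r$ and $\|w-J(w)\|\le2\varepsilon_1/r$. Hence $\nu(J(w))\le(1+C\varepsilon_1)p_Z(w)$. For Borel $E\subset T_1([-1,2]^n)$, the area formula gives
\[
\rho(G\cap T_1^{-1}E)\le\nu(J(E))\le\int_E\nu\circ J\le(1+C\varepsilon_1)\,p_Z(E).
\]
Therefore $\|\rho-q_{T_1}\|_1=\|(T_1)_\#\rho-p_Z\|_1\le C\varepsilon_1$.

Now replace $T$ by a mollification, and call the resulting version of $T_1$ by $T_2$. As the mollifier shrinks, $q_{T_2}\to q_{T_1}$ almost everywhere, and so in $L^1$ by Scheff\'e's lemma. We may thus assume $\|\rho-q_{T_2}\|_1\le C\varepsilon_1$. The map $T_2$ is a smooth gradient, with $\tau I\preceq\nabla T_2\preceq(\tau+r/\delta)I$ and $\|T_2(x)\|\le r+\tau\|x\|$.

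Set $\nabla\Psi=T_2\circ H$ and $\Id+u=H^{-1}\circ W\circ H$. These maps satisfy the stated bounds, and $\varphi=T_2\circ W\circ H$ has $\|p_H-q_\varphi\|_1\le C\varepsilon_1$.

\emph{Step 3: From $L^1$ to KL.} We have $\|\varphi(x)\|\le r+1+\|x-\bar x\|/a$ and $\det\nabla\varphi\ge(\tau/2a)^n$. It follows that
\[
\log\frac{p_H}{q_\varphi}(x)\le Cn\log\frac{nR}{\varepsilon_1}+\frac{\|x-\bar x\|^2}{a^2}.
\]
For numbers $p>q>0$ one has $p\log(p/q)\le(p-q)(1+\log(p/q))$. Integrating over $\{p_H>q_\varphi\}$ yields
\[
\KL{p_H}{q_\varphi}\le C\varepsilon_1n\log(nR/\varepsilon_1)+nR^2/a^2 .
\]
This is at most $\varepsilon$ when $C_1$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:depth}}
I: Take $u,\Psi,K$ from Theorem~\ref{thm:two}. For $0\le s<s'\le1$,
\[
(\Id+s'u)\circ(\Id+su)^{-1}=\Id+(s'-s)\,u\circ(\Id+su)^{-1},
\]
and $u\circ(\Id+su)^{-1}$ is $1$-Lipschitz. So $\Id+u$ is a composition of $\lceil1/L\rceil$ blocks.

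Next let $T_s=(1-s)\Id+s\nabla\Psi$ and $v_s=(\nabla\Psi-\Id)\circ T_s^{-1}$. Then $T_{s'}\circ T_s^{-1}=\Id+(s'-s)v_s$. The matrix $\nabla v_s$ is symmetric. Its eigenvalues are $(\lambda-1)/(1-s+s\lambda)$ with $\lambda\in[K^{-1},K]$, so
\[
\Lip(v_s)\le\big(\min\{s,1-s\}+K^{-1}\big)^{-1}.
\]
Take steps $s'-s=L(\min\{s,1-s\}+K^{-1})$, shortening the last one. For $s\le\frac12$, a step multiplies $s+K^{-1}$ by $1+L$. For $s>\frac12$, it multiplies $1-s+K^{-1}$ by $1-L$. Hence $CL^{-1}\log K$ steps suffice. Concatenating the two interpolations gives a velocity field whose integrated Lipschitz constant is at most $1+2\log(1+K)$.

II: Put $a=R\sqrt n/2\ge1$. Let $X_1$ be uniform on $[-a-1,-a]\cup[a,a+1]$, and let the other coordinates be independent standard Gaussians. The density is at most $1$, and the total variance is at most $3a^2+n\le nR^2$.

Suppose $\|p_H-q_\varphi\|_1\le\varepsilon$. The two sets $\varphi(\{\pm x_1\ge a\})$ each have Gaussian measure at least $(1-\varepsilon)/2$. Their distance is at least $2a/\Lip(\varphi^{-1})$. By (F5), it is at most $2\Phi^{-1}((1+\varepsilon)/2)\le3\varepsilon$. A flow of depth $k$ therefore satisfies
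\[
e^{2Lk}\ge(1-L)^{-k}\ge\Lip(\varphi^{-1})\ge R\sqrt n/(3\varepsilon).
\]
Since $R\sqrt n/\varepsilon\ge4$, the logarithm of the right side is at least $c\log(nR/\varepsilon)$. \qed

\subsection{Proof of Lemma~\ref{lem:transport}}
Let $B$ be the closed ball of radius $r$ and let $\lambda=\delta/r$. Let $\mathcal K$ be the set of convex functions $v$ on $B$ with $v(0)=0$ and $\Lip(v)\le2\sqrt n+1$. It is convex and compact in $C(B)$. For $v\in\mathcal K$ put
\[
\psi_v(x)=\lambda\max_{z\in B}\big(x\cdot z-v(z)-\tfrac\lambda2\|z\|^2\big),\qquad v^*(y)=\max_{z\in B}\big(y\cdot z-v(z)\big).
\]
By strong concavity, the first maximizer $T_v(x)$ is unique, is $\lambda^{-1}$-Lipschitz in $x$, and depends continuously on $v$. Moreover $\nabla\psi_v=\lambda T_v$, so $\psi_v\in\cC_\delta$. With $Y_v=\Id-\nabla\psi_v$, the optimality condition reads
\begin{equation}\label{eq:subdiff}
T_v(x)\in\partial v^*(Y_v(x)).
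\end{equation}

The measure $\mu_v=(Y_v)_\#\rho$ is supported in the ball of radius $2\sqrt n+1$. By (F1), there is a unique $\Theta(v)\in\mathcal K$ whose gradient pushes $\nu$ to $\mu_v$. The map $\Theta$ is continuous. Indeed, if $v_j\to v$, then $\mu_{v_j}\to\mu_v$ weakly. Along any convergent subsequence of $\Theta(v_j)$ the gradients converge almost everywhere, so the limit is $\Theta(v)$ by uniqueness. Schauder's theorem gives a fixed point $v=\Theta(v)$.

Let $N$ be the Lebesgue null Borel set where $v^*$ is not differentiable. Put $\psi=\psi_v$ and $G=Y_v^{-1}(N^c)$. By \eqref{eq:subdiff}, $T=T_v=\nabla v^*\circ Y_v$ on $G$. If $Z\sim\nu$, then $\nabla v(Z)\sim\mu_v$ and $Z\in\partial v^*(\nabla v(Z))$. Consequently
\[
T_\#(\rho\one_G)=(\nabla v^*)_\#(\mu_v\one_{N^c})=\nu\,\one_{\{\nabla v\notin N\}}\le\nu .
\]
By the area formula, $\det(I-\nabla^2\psi)=0$ almost everywhere on $G^c$. At such points the positive semidefinite matrix $\nabla^2\psi$ has an eigenvalue $1$, so $\Delta\psi\ge1$. \qed

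\subsection{Proof of Theorem~\ref{thm:wrinkle}}
Put $P=nD/\varepsilon$. Let $\theta$ be the largest power of $\frac12$ below $P^{-c_*}$, and set
\[
\beta=\theta^{400},\qquad\delta=\beta^9 .
\]
We write $X\lesssim Y$ for $X\le P^cY$, where $c$ is absolute and independent of $c_*$. The absolute constant $c_*$ is chosen so large that the finitely many conditions of the form $P^c\theta\le1$ used below all hold. It suffices to bound both quantities in the theorem by $\lesssim\theta$. By mollification, we need only consider smooth $\psi$.

Write $m(E)=\int_Ef$ and $f_E=m(E)/|E|$. For a box $E$, let $\ell(E)$ be its longest side and $c_E$ its center. Boxes are taken half open.

\medskip\noindent\emph{Step 1: A stopping-time decomposition.}
Subdivide a cube by halving it in the coordinates $1,\dots,n$ in turn, and repeat. The sides of each resulting box differ by a factor of at most $2$. Starting from $S_0=[0,1)^n$, define \emph{stopping boxes} $S$ and \emph{cells} $Q$ as follows.
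\begin{itemize}
\item The family $\cQ(S)$ of cells of $S$ is the partition of $S$ into dyadic cubes of side $\theta^{20}\ell(S)$.
\item The family $\cS(Q)$ of stopping boxes of $Q$ consists of the maximal boxes $S'$ in the subdivision of $Q$ with $f_{S'}>2f_Q$.
\end{itemize}
The construction is finite because $f$ is piecewise constant. By maximality, $f_{S'}\le4f_Q$. The boxes $S'$ fill at most half of $Q$, and $f\le2f_Q$ on the rest of $Q$.

Let $g_Q$ equal $f_{S'}-f_Q$ on each $S'\in\cS(Q)$, equal $f-f_Q$ on the rest of $Q$, and vanish outside $Q$. Put
\[
b_S=\sum_{Q\in\cQ(S)}(f_Q-f_S)\one_Q,\qquad h_Q=g_Q+\sum_{S'\in\cS(Q)}b_{S'} .
\]
The functions $g_Q$ and $b_S$ have integral zero. They satisfy $|g_Q|\le3f_Q$, $\|g_Q\|_1\le2m(Q)$ and $\|b_S\|_1\le2m(S)$, and both are bounded by $D^n$. Telescoping gives
\begin{equation}\label{eq:tel}
f=\sum_{Q\in\cQ(S_0)}f_Q\one_Q+\sum_{\text{all cells }Q}h_Q .
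\end{equation}

Let $N_1=\sum_S\one_S=\sum_Q\one_Q$. Then $|\{N_1>j\}|\le2^{-j}$, so $m(\{N_1>j\})\le\min\{1,D^n2^{-j}\}$. Hence
\begin{equation}\label{eq:count}
\sum_S|S|\le2,\qquad\sum_Sm(S)=\sum_Qm(Q)\le\int fN_1^2\lesssim1 .
\end{equation}

\medskip\noindent\emph{Step 2: Patches.}
For $z\in[0,1]^n$, consider the nested grids with cubes $z+\theta^{3i}(k+[0,1)^n)$, $k\in\mathbb Z^n$. We call $i\ge1$ the \emph{level}. The \emph{patches of $S$} are the grid cubes $A$ that meet $S$ and satisfy
\[
\theta^6\ell(S)<\ell(A)\le\theta^3\ell(S).
\]
They belong to one level, and their total volume is at most $2|S|$. For $Q\in\cQ(S)$, let $A(Q)$ be the patch of $S$ that contains $c_Q$. Note that $\ell(Q)\le\theta^{14}\ell(A(Q))$.

Call $Q$ \emph{interior} if $c_Q$ has distance at least $3\theta\ell(A(Q))$ from the boundary of $A(Q)$. For uniform $z$ this fails with probability at most $6n\theta$. By \eqref{eq:count}, we can fix $z$ so that the sum of $m(Q)$ over the other cells is $\lesssim\theta$.

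Let $N_2(x)$ be the number of distinct patches containing $x$. We claim that $\int fN_2^2\lesssim1$. Fix a grid cube $A_0$. The patches inside $A_0$ at its own level and the next two levels have total volume at most $3|A_0|$. Any deeper patch inside $A_0$ belongs to a box $S$ with $\ell(S)\le\theta^3\ell(A_0)$. All these boxes lie in a cube of volume $2|A_0|$ concentric with $A_0$. Removing the later stopping boxes from each $S$ leaves at least half of its volume, and the remaining sets are disjoint. So these boxes have total volume at most $4|A_0|$. Altogether, the patches inside $A_0$ have total volume at most $11|A_0|$. Markov's inequality and iteration give $|\{N_2>22j\}|\le4\cdot2^{-j}$. The claim follows as in \eqref{eq:count}.

A patch is \emph{active} if fewer than $1/\theta$ patches strictly contain it. For an integer $j\in[\theta^{-2},2\theta^{-2})$, the \emph{collar} of $A$ consists of its points whose distance from $\partial A$ is between $j\theta^3\ell(A)$ and $(j+1)\theta^3\ell(A)$. It is a union of grid cubes of the next level. The \emph{core} of $A$ is the cube enclosed by the collar.

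Call a cell $Q$ \emph{regular} if it is interior, $A(Q)$ is active, and $A(Q)$ does not lie in the collar of a larger patch. The cells with inactive patch contribute at most $\theta\int fN_1N_2$ to $\sum_Q m(Q)$. On average over $j$, those whose patch lies in a collar contribute at most $\theta^2\int fN_1N_2$. We can therefore fix $j$ so that
\begin{equation}\label{eq:irregular}
\sum_{Q\text{ not regular}}m(Q)\lesssim\theta .
\end{equation}

\medskip\noindent\emph{Step 3: The random deformation.}
For each active patch $A$, let $\Gamma_A$ be an $n\times n$ standard Gaussian matrix conditioned to have Frobenius norm at most $2n$. The matrices are independent. The conditioning event has probability at least $\frac12$, so it increases expectations of nonnegative functions by a factor of at most $2$.

Choose a smooth $\chi_A$ with values in $[0,1]$ that equals $1$ on the core, vanishes outside the union of core and collar, and has $\|\nabla\chi_A\|\lesssim\theta^{-3}/\ell(A)$. Put
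\[
W_A(x)=x+\chi_A(x)\big((I+\theta^6\Gamma_A)^{-1}-I\big)(x-c_A).
\]
Then $\|\nabla W_A-I\|\lesssim\theta^3$. So $W_A$ is a diffeomorphism that preserves $A$ and is the identity outside it.

Let $W$ be the composition of all the $W_A$, with smaller patches applied first. A point is moved only by the active patches containing it, and there are at most $1/\theta$ of them. Thus
\begin{equation}\label{eq:near}
\|\nabla W-I\|\lesssim\theta^2 .
\end{equation}
The same holds for the composition over any set of levels. In particular, all these maps have Jacobian determinant in $[\frac12,2]$. Since $W=\Id$ outside $[-1,2]^n$, the first assertion of the theorem follows for every choice of the matrices.

Fix a stopping box $S$ and a patch $A$ of $S$. Let $\cQ(S,A)$ be the set of regular $Q\in\cQ(S)$ with $A(Q)=A$, and suppose it is nonempty. Let $U$ be the composition over the levels finer than that of $A$. For $Q\in\cQ(S,A)$, the set $U(Q)$ lies in the core of $A$, because $Q$ is interior and $U$ preserves the cubes of the next level. The composition over the coarser levels is affine on $A$, because $A$ avoids their collars. Let $M_0$ be its linear part. Then
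\begin{equation}\label{eq:FU}
W=F\circ U\quad\text{on each }Q\in\cQ(S,A),
\end{equation}
where $F$ is an affine map of $\R^n$ with linear part $M=M_0(I+\theta^6\Gamma_A)^{-1}$, and $\|M-I\|\lesssim\theta^2$. Neither $U$ nor $M_0$ depends on any matrix at the level of $A$.

\medskip\noindent\emph{Step 4: Atoms and oscillating parts.}
Let $\omega_t$ be the uniform density on $[-t/2,t/2]^n$. For $Q\in\cQ(S,A)$ and $S'\in\cS(Q)$, define
\[
a_Q=(U_\#g_Q)*\omega_{\theta^{17}\ell(Q)},\qquad o_Q=U_\#g_Q-a_Q,\qquad a_{S'}=(U_\#b_{S'})*\omega_{\theta^{37}\ell(S')} .
\]
The functions $a_E$, where $E$ is one of these $Q$ or $S'$, are the \emph{atoms} of $(S,A)$. Each has integral zero, is supported within distance $\sqrt n\,\theta^{17}\ell(E)$ of $U(E)$, and satisfies
\begin{equation}\label{eq:atom}
\|a_E\|_1\le2m(E),\qquad\|\nabla a_E\|_1\lesssim\theta^{-37}m(E)/\ell(E).
\end{equation}
We also have $\|U_\#g_Q\|_2\,|Q|^{1/2}\le5m(Q)$.

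For a cube $Q'$, \eqref{eq:near} shows that $U(Q')$ lies in a cube of side $(1+P^c\theta^2)\ell(Q')$, and that $U_\#\one_{Q'}\le1+P^c\theta^2$. So $U_\#\one_{Q'}$ is within $\lesssim\theta^2|Q'|$ in $L^1$ of the indicator of that cube. Applying this to the cells of $S'$ gives $\|U_\#b_{S'}-a_{S'}\|_1\lesssim\theta^2m(S')$. Therefore
\begin{equation}\label{eq:split}
\Big\|U_\#h_Q-o_Q-a_Q-\sum_{S'\in\cS(Q)}a_{S'}\Big\|_1\lesssim\theta^2m(Q).
\end{equation}

\medskip\noindent\emph{Step 5: Choice of the matrices.}
Let $d=\lceil n/2\rceil$. Let $\cV$ be a $\beta^2$-net of the $d$-dimensional subspaces of $\R^n$, for the operator norm of the orthogonal projections. A volume bound allows us to take $\#\cV\le(3/\beta^2)^{n^2}$.

For $V\in\cV$, let $e_1,\dots,e_d$ be an orthonormal basis of $M_0^{-1}V$, chosen measurably as a function of $M_0$ and $V$. Put $u_i=(I+\theta^6\Gamma_A)e_i$. Then $Mu_i\in V$ and $\frac12\le\|u_i\|\le2$. For fixed $\xi\ne0$ and an unconditioned matrix $\Gamma_A$, the variables $\xi\cdot u_i$ are independent Gaussians with standard deviation $\theta^6\|\xi\|$.

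Let $o_Q^V$ be the Fourier projection of $o_Q$ onto the cone $\{|\xi\cdot u_1|<\theta^8\|\xi\|\}$. Let $\mu_\ell$ be the law of $\theta^{-12}\ell\sum_it_iu_i$, with $t_i$ independent and uniform on $[-1,1]$. Define
\[
Z_{S,A}(V)=\sum_{Q\in\cQ(S,A)}|Q|^{1/2}\|o_Q^V\|_2+\Big\|\sum_Ea_E*\mu_{\ell(E)}\Big\|_1 ,
\]
where the second sum is over the atoms of $(S,A)$. Put $Z_{S,A}=0$ if $\cQ(S,A)$ is empty. In all cases $0\le Z_{S,A}\le14D^n|A|$.

Let $\E'$ be expectation over the matrices at the level of the patches of $S$, with all other matrices fixed. We claim that
\begin{equation}\label{eq:mean}
\E'Z_{S,A}(V)\lesssim\theta\big(m(S\cap A)+|A|\big).
\end{equation}
A fixed $\xi$ lies in the cone with probability at most $2\theta^2$. By Plancherel's theorem, $\E'|Q|^{1/2}\|o_Q^V\|_2\le C\theta m(Q)$. This handles the first sum.

For the second sum, let $a^\ell$ be the sum of the atoms with $\ell(E)=\ell$. Here $\ell$ runs over powers of $2$. The cells $Q$ are disjoint subsets of $A$, and so are the boxes $S'$. Atoms of the same kind and size use the same mollifier. Hence
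\begin{equation}\label{eq:L2}
\sum_\ell\|a^\ell\|_2^2\le CD^{2n}|A| .
\end{equation}
Take $k$ from Lemma~\ref{lem:kernel}, and define $k_\ell$ by $\hat k_\ell(\xi)=\hat k(\ell\xi/\theta)$. An atom has integral zero and a support of diameter $\lesssim\ell(E)$. So $\|a_E*k_{\ell(E)}\|_1\lesssim\theta m(E)$, and
\[
\Big\|\sum_\ell a^\ell*k_\ell*\mu_\ell\Big\|_1\lesssim\theta\,m(S\cap A).
\]
The remainder is $w=\sum_\ell(a^\ell-a^\ell*k_\ell)*\mu_\ell$. By the Cauchy--Schwarz inequality,
\[
|\hat w(\xi)|^2\le\Big(\sum_\ell|\widehat{a^\ell}(\xi)|^2\Big)\sum_{\ell:\ \ell\|\xi\|>\theta}|\hat\mu_\ell(\xi)|^2 .
\]
The first factor is fixed under $\E'$. We have $\hat\mu_\ell(\xi)=\prod_i\operatorname{sinc}(\theta^{-12}\ell\,\xi\cdot u_i)$, where $\operatorname{sinc}t=t^{-1}\sin t$ and $\int\operatorname{sinc}^2=\pi$. Bounding each Gaussian density by its maximum gives
\[
\E'|\hat\mu_\ell(\xi)|^2\le2\Big(\frac{2\theta^6}{\ell\|\xi\|}\Big)^d .
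\]
Summing over $\ell$ and using \eqref{eq:L2}, we get $\E'\|w\|_2^2\le C(2\theta^5)^{n/2}D^{2n}|A|$.

Since $\ell(E)\le\theta^{14}\ell(A)$, the function $\sum_Ea_E*\mu_{\ell(E)}$ is supported in the tripled cube $3A$. So we need to bound $w$ only there, and
\[
\E'\|w\|_{L^1(3A)}\le(3^n|A|)^{1/2}\,\E'\|w\|_2\le C(18D^4\theta^5)^{n/4}|A|\le C\theta|A| .
\]
This proves \eqref{eq:mean}.

For fixed $S$ and $V$, the variables $Z_{S,A}(V)$ are independent under $\E'$. Also $|A|\le(2\theta^3)^n|S|$, $\sum_A|A|\le2|S|$ and $\log\#\cV\lesssim1/\theta$. By (F3),
\[
\E'\max_{V\in\cV}\sum_AZ_{S,A}(V)\lesssim\theta\big(m(S)+|S|\big)+\theta^{-1/2}(2D^2\theta^3)^{n/2}|S|\lesssim\theta\big(m(S)+|S|\big).
\]
Take full expectations, sum over $S$ and use \eqref{eq:count}. We can then fix all the matrices so that
\begin{equation}\label{eq:generic}
\sum_S\max_{V\in\cV}\sum_AZ_{S,A}(V)\lesssim\theta .
\end{equation}
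The map $W$ is now fixed, and $\psi$ has played no role in its choice.

\medskip\noindent\emph{Step 6: Flat directions of $\psi$.}
Let $\psi\in\cC_\delta$ be smooth. Apply Lemma~\ref{lem:flat} with $\alpha=\beta^2$. Its exceptional set $\mathcal B$ satisfies $m(W^{-1}\mathcal B)\le2(126nD\beta^{1/4})^n\le\theta^2$. By the Cauchy--Schwarz inequality and \eqref{eq:count},
\begin{equation}\label{eq:bad}
\sum_{S:\ W(S)\subset\mathcal B}m(S)\le\int_{W^{-1}\mathcal B}fN_1\lesssim\theta .
\end{equation}

Fix any other stopping box $S$, and let $\ell=\theta^{20}\ell(S)$ be the side of its cells. Use Lemma~\ref{lem:flat} at a point $y_S\in W(S)\setminus\mathcal B$ with radius $\ell/\beta$, and pass to the net. We obtain $V=V(S)\in\cV$ such that
\[
\|\Pi_V(\nabla\psi(y)-\nabla\psi(y_S))\|\le2\beta\ell\qquad\text{for }\|y-y_S\|\le\ell/\beta .
\]
Fix a patch $A$ of $S$ and a cell $Q\in\cQ(S,A)$. Let $u_i$ be the vectors of Step 5 for this $V$, and put $\phi=\psi\circ F$. Then $\phi$ is convex, $\nabla^2\phi\preceq2I$, and
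\begin{equation}\label{eq:laplace}
|\Delta\phi-(\Delta\psi)\circ F|\lesssim\theta^2 .
\end{equation}
Since $Mu_i\in V$ and $\|W(c_Q)-y_S\|\lesssim\theta^{-20}\ell$, each derivative $\partial_{u_i}\phi$ has oscillation at most $8\beta\ell$ on the ball of radius $\ell/(4\beta)$ about $U(c_Q)$. So the nonnegative function $\partial_{u_i}^2\phi$ has integral at most $8\beta\ell$ along every chord $t\mapsto x+tu_i$ of this ball.

Let $Q^*$ be the cube of side $(1+1/n)\ell$ centered at $U(c_Q)$. Its volume is at most $e|Q|$, and its projection onto any hyperplane has area $\lesssim|Q|/\ell$. Integrating over the chords that meet $Q^*$, and using $\partial_{u_1}^2\phi\le8$, we get
\begin{equation}\label{eq:small}
\|\partial_{u_1}^2\phi\|_{L^2(Q^*)}^2\lesssim\beta|Q| .
\end{equation}

Call $x\in Q^*$ \emph{flat} if
\[
|\partial_{u_i}\phi(x+tu_i)-\partial_{u_i}\phi(x)|\le\sqrt\beta\,|t|\qquad\text{for all }i\le d\text{ and }|t|\le\ell/(16\beta).
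\]
Apply (F2) in dimension one on each of the same chords. It shows that the points of $Q^*$ that are not flat have volume $\lesssim\sqrt\beta\,|Q|$. Since $f_{S'}\le4f_Q$, the boxes $S'\in\cS(Q)$ for which $U(S')$ has no flat point have total mass $\lesssim\sqrt\beta\,m(Q)$. The set $U(Q)$ itself contains a flat point.

Convexity extends flatness from a point to a whole ball. Let $x$ be flat and let $\|y-x\|\le r\le\ell/\sqrt\beta$. Let $\tilde\phi\ge0$ be $\phi$ minus its tangent plane at $x$. For $t=\pm r\beta^{-1/4}$,
\[
r^2=\sqrt\beta\,t^2\ge\tilde\phi(x+tu_i)\ge\nabla\tilde\phi(y)\cdot(x+tu_i-y)\ge t\,\partial_{u_i}\tilde\phi(y)-2r^2 .
\]
Hence
\begin{equation}\label{eq:ball}
|\partial_{u_i}\phi(y)-\partial_{u_i}\phi(x)|\le3\beta^{1/4}r .
\end{equation}

\medskip\noindent\emph{Step 7: The atoms.}
Suppose that $U(E)$ contains a flat point. Let $y\in\operatorname{supp}a_E$ and $v\in\operatorname{supp}\mu_{\ell(E)}$. Use (F4), and then \eqref{eq:ball} with $r=3n\theta^{-12}\ell(E)$. This gives
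\[
\|\nabla\phi(y+v)-\nabla\phi(y)\|^2\le2\,v\cdot\big(\nabla\phi(y+v)-\nabla\phi(y)\big)\lesssim\theta^{-24}\beta^{1/4}\ell(E)^2=\theta^{76}\ell(E)^2 .
\]
Integration by parts and \eqref{eq:atom} yield
\[
\Big|\int(a_E-a_E*\mu_{\ell(E)})\Delta\phi\Big|=\Big|\iint\nabla a_E(y)\cdot\big(\nabla\phi(y+v)-\nabla\phi(y)\big)\dd y\dd\mu_{\ell(E)}(v)\Big|\lesssim\theta\,m(E).
\]
For the other atoms the left side is $\lesssim m(E)$, and Step 6 bounds their total mass. Summing over all atoms of $(S,A)$, we obtain
\begin{equation}\label{eq:atoms}
\Big|\int\sum_Ea_E\,\Delta\phi\Big|\lesssim\theta\,m(S\cap A)+Z_{S,A}(V).
\end{equation}

\medskip\noindent\emph{Step 8: The oscillating parts.}
The function $o_Q$ is supported in the cube of side $(1+1/(2n))\ell$ concentric with $Q^*$. Choose $\chi\in C_c^\infty(Q^*)$ equal to $1$ on that cube, with $\|\nabla^j\chi\|_\infty\lesssim\ell^{-j}$ for $j=0,1,2$. Write $\partial=\partial_{u_1}$.

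Define $\zeta$ by $\hat\zeta=-\hat o_Q/(\xi\cdot u_1)^2$ outside the cone of Step 5, and $\hat\zeta=0$ inside it. Then $o_Q=o_Q^V+\partial^2\zeta$. Since $|1-\hat\omega_t(\xi)|\le\min\{2,t^2\|\xi\|^2\}$,
\[
\|\nabla^j\zeta\|_2\le2\theta^{-16}(\theta^{17}\ell)^{2-j}\|U_\#g_Q\|_2,\qquad j=0,1,2 .
\]
Use $o_Q=\chi o_Q$, and exchange $\partial^2$ and $\Delta$ by integration by parts:
\[
\int o_Q\Delta\phi=\int\chi\,o_Q^V\Delta\phi+\int\Delta(\chi\zeta)\,\partial^2\phi-\int\big(2\,\partial\chi\,\partial\zeta+\zeta\,\partial^2\chi\big)\Delta\phi .
\]
Apply the Cauchy--Schwarz inequality on $Q^*$ to each term. The first is $\lesssim|Q|^{1/2}\|o_Q^V\|_2$. The second is $\lesssim\theta^{-16}\sqrt\beta\,m(Q)$ by \eqref{eq:small}. The third is $\lesssim\theta\,m(Q)$. Thus
\begin{equation}\label{eq:osc}
\Big|\int o_Q\Delta\phi\Big|\lesssim\theta\,m(Q)+|Q|^{1/2}\|o_Q^V\|_2 .
\end{equation}

\medskip\noindent\emph{Step 9: Summation.}
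Let $W(S)\not\subset\mathcal B$. By \eqref{eq:FU}, \eqref{eq:split}, \eqref{eq:laplace}, \eqref{eq:atoms} and \eqref{eq:osc},
\[
\Big|\sum_{Q\in\cQ(S,A)}\int h_Q\,(\Delta\psi)\circ W\Big|\lesssim\theta\,m(S\cap A)+Z_{S,A}(V(S)).
\]
By \eqref{eq:count} and \eqref{eq:generic}, the sum of these bounds over $S$ and $A$ is $\lesssim\theta$. Each remaining $h_Q$ contributes at most $4n\,m(Q)$. By \eqref{eq:irregular} and \eqref{eq:bad}, these contributions also sum to $\lesssim\theta$.

It remains to treat the first sum in \eqref{eq:tel}. For $Q\in\cQ(S_0)$, the set $W(Q)$ lies in a cube of side $(1+1/n)\theta^{20}$. Since $\Delta\psi\ge0$ and $\|\nabla\psi\|\le\delta$, the divergence theorem on that cube gives $\int_Q(\Delta\psi)\circ W\lesssim\delta\theta^{-20}|Q|$. Altogether, $\int f\,(\Delta\psi)\circ W\lesssim\theta$. \qed

\subsection{Proof of Corollary~\ref{cor:instance}}
A $\frac12$-residual flow of depth $k$ is $2^k$-bi-Lipschitz, so \eqref{eq:nec} gives the lower bound. For the upper bound, choose $p\in\cP(n,2R(p_H,\varepsilon))$ with $\|p_H-p\|_1<\varepsilon$. Apply Theorem~\ref{thm:depth} to $p$ with accuracy $\varepsilon'^2/2$, and use Pinsker's inequality. \qed

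\section{Proofs of Sections~\ref{sec:connection} and~\ref{sec:example}}\label{app:rest}

\subsection{Proof of Corollary~\ref{cor:distill}}
Apply Theorem~\ref{thm:depth} with $L/2$ and $\varepsilon/2$. Let $\chi_j\in C_c^\infty$ take values in $[0,1]$, equal $1$ on the ball of radius $j$, and satisfy $\|\nabla\chi_j(x)\|\le1/(j(1+\|x\|))$. Since $f_i$ grows at most linearly, $\Lip(\chi_jf_i)\le L/2+O(1/j)$.

Interpolate $\chi_jf_i$ piecewise affinely on a fine regular triangulation, with error at most $1/j$ in $W^{1,\infty}$. For large $j$ the interpolant is $L$-Lipschitz. Every continuous piecewise affine map with finitely many pieces is computed by a finite ReLU network \cite{Arora}.

The resulting flows $\varphi_j$ converge pointwise to $\varphi$, and their Jacobians converge almost everywhere. They are uniformly bi-Lipschitz, so $|\log q_{\varphi_j}(x)|$ is bounded by a fixed multiple of $1+\|x\|^2$. Dominated convergence gives $\KL{p_H}{q_{\varphi_j}}\to\KL{p_H}{q_\varphi}\le\varepsilon/2$. The second assertion follows from \eqref{eq:nec}. \qed

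\subsection{Proof of Lemma~\ref{lem:example}}
The slab $\Sigma=\{|x_1|\le2e^{-n}\}$ has $p_H$-mass at least $0.95$. So it has mass at least $0.7$ under $q_\varphi$ and under $p$.

(i) Let $K=\Lip(\varphi)$. If $\varphi(x)-\varphi(y)$ is parallel to the first axis, then (F4) gives $\|\varphi(x)-\varphi(y)\|\le K|x_1-y_1|$. So $\varphi(\Sigma)$ meets each line parallel to that axis in a set of diameter at most $4Ke^{-n}$. Hence $0.7\le p_Z(\varphi(\Sigma))\le4Ke^{-n}/\sqrt{2\pi}$, which gives $K\ge e^n/3$.

(ii) Let $t\in[e^{-2n},1]$, and let $g$ be the density of the first coordinate of $X_t$. This coordinate lies in $[-4\sqrt t,4\sqrt t]$ with probability at least $0.7\cdot0.95>0.6$. So $g(y_0)\ge0.075/\sqrt t$ for some $y_0$.

Suppose $\Lambda=\Lip(s_t)$ is finite. Integrals of log-convex functions are log-convex, so $g(y)e^{\Lambda y^2/2}$ is log-convex. Thus $g(y_0+y)\ge g(y_0)e^{by-\Lambda y^2/2}$ for some $b\in\R$. Integration gives $1\ge g(y_0)\sqrt{2\pi/\Lambda}$, and so $\Lambda\ge1/(30t)$. Integrating over $t\in[e^{-2n},1]$ proves the claim. \qed

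\section{Auxiliary Results}\label{app:aux}
We use the following classical facts.
\begin{itemize}
\item[(F1)] (Brenier--McCann \cite{McCann}.) Let $\nu,\mu$ be probability measures on $\R^n$, with $\nu$ absolutely continuous. Some gradient of a convex function pushes $\nu$ to $\mu$, and this gradient is unique $\nu$-almost everywhere.
\item[(F2)] (Hardy--Littlewood.) For a finite measure $\sigma$ on $\R^n$, the set of $x$ such that $\sigma(B(x,r))\ge\lambda|B(x,r)|$ for some $r>0$ has volume at most $3^n\sigma(\R^n)/\lambda$.
\item[(F3)] (Hoeffding's lemma and the subgaussian maximal inequality \cite{BLM}.) Suppose that for each $V$ in a finite set $\cV$, the variables $Z_A(V)\in[0,b_A]$ are independent. Then
\[
\E\max_V\sum_A\big(Z_A(V)-\E Z_A(V)\big)\le\Big(\tfrac12\log\#\cV\sum_Ab_A^2\Big)^{1/2}.
\]
\item[(F4)] (Cocoercivity.) If $\phi$ is convex on $\R^n$ and $\nabla\phi$ is $K$-Lipschitz, then
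\[
\|\nabla\phi(x)-\nabla\phi(y)\|^2\le K\,(x-y)\cdot(\nabla\phi(x)-\nabla\phi(y)).
\]
\item[(F5)] (Gaussian isoperimetry \cite{BLM}.) Let $\Phi$ be the standard normal distribution function. If $p_Z(E)\ge\Phi(z)$, then the open $t$-neighborhood of $E$ has Gaussian measure at least $\Phi(z+t)$.
\item[(F6)] (Bernstein.) Let $\hat k(\xi)=\int k(x)e^{-ix\cdot\xi}\dd x$. If $k\in L^1$ and $\hat k$ is supported in $B(0,r)$, then $\|\partial_ek\|_1\le r\|k\|_1$ for every unit vector $e$.
\end{itemize}

\begin{lemma}\label{lem:flat}
Let $\psi\in\cC_\delta$ be smooth and let $6\sqrt\delta\le\alpha\le1$. There is a set $\mathcal B$ with $|\mathcal B|\le(126\,n\delta^{1/4}/\alpha)^n$ and the following property. For every $x\in[-1,2]^n\setminus\mathcal B$ and every $r>0$, there is a subspace $V$ of dimension $\lceil n/2\rceil$ whose orthogonal projection $\Pi_V$ satisfies
\[
\|\Pi_V(\nabla\psi(y)-\nabla\psi(x))\|\le\alpha r\qquad\text{whenever }\|y-x\|\le r .
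\]
\end{lemma}

\begin{proof}
The map $T=\Id+\nabla\psi/\delta$ is injective and moves points by at most $1$. So $\sigma(E)=|T(E\cap[-2,3]^n)|$ is a measure of total mass at most $7^n$.

Suppose that the conclusion fails for $x$ and $r$. Put $\tilde\psi(z)=\psi(x+z)-\psi(x)-\nabla\psi(x)\cdot z$ and $k=\lfloor n/2\rfloor+1$. We can successively choose $k$ vectors $p_i=\nabla\tilde\psi(z_i)$ with $\|z_i\|\le r$, each at distance more than $\alpha r$ from the span of the preceding ones. In particular $\alpha r\le2\delta$, so $r':=3r/\sqrt\delta\le1$.

By convexity, $\tilde\psi(z)\ge p_i\cdot z-r^2$ for all $z$. The same inequality holds for every $p$ in the simplex with vertices $0,p_1,\dots,p_k$. Let $q$ be orthogonal to this simplex, with $\|q\|\le\sqrt\delta\,r$. The function $\tilde\psi(z)+\frac\delta2\|z\|^2-(p+q)\cdot z$ vanishes at $0$, so its minimizer satisfies
\[
\tfrac\delta2\|z\|^2-\sqrt\delta\,r\|z\|-r^2\le0 .
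\]
Hence $\|z\|<r'$. At this minimizer, $T(x+z)-T(x)=(p+q)/\delta$.

The vectors $p+q$ fill a set of volume at least $n^{-n}(\alpha r)^k(\sqrt\delta\,r)^{n-k}$. Since $|B(x,r')|\le(2r')^n$ and $k\ge n/2$,
\[
\frac{\sigma(B(x,r'))}{|B(x,r')|}\ge\frac{\alpha^k\delta^{-k/2}}{(6n)^n}\ge\Big(\frac{\alpha}{6n\delta^{1/4}}\Big)^n .
\]
The lemma now follows from (F2).
\end{proof}

The last lemma is the standard de la Vall\'ee Poussin construction, with its dependence on the dimension recorded.

\begin{lemma}\label{lem:kernel}
There is $k\in L^1(\R^n)$ with $0\le\hat k\le1$, with $\hat k=1$ on $B(0,1)$, and with $\|\partial_ek\|_1\le5n$ for every unit vector $e$.
\end{lemma}

\begin{proof}
Let $\hat k=|B(0,n)|^{-1}\,\one_{B(0,n+1)}*\one_{B(0,n)}$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $\|k\|_1\le(1+1/n)^{n/2}\le\sqrt e$. Apply (F6) with $r=2n+1$.
\end{proof}

\end{document}
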